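\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defin}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{Information-Plus-Noise Type Matrices:\\ Necessary and Sufficient Conditions on Noise\\ with Independent Summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ryan and Debbah used multiplicative free convolution to express the limit eigenvalue distribution of an information-plus-noise matrix with i.i.d.\ Gaussian noise and proportional dimensions. We determine exactly when this limit law holds, in probability, for every signal. The noise may be any sum of independent centered matrices whose average entry variance tends to one and in which each summand carries a vanishing share of the variance. The summands may have any rank and any internal dependence, and only second moments are assumed. The law holds if and only if the covariance of the noise is asymptotically white in a noncommutative cut norm and a quadratic variation of the summands concentrates. Equivalently, the mixed moments of orders two and four of the spectrally clipped noise and deterministic matrices are asymptotically those of Gaussian noise, and the same is then true for all orders. Exact criteria follow for correlated Gaussian noise, for independent columns and for independent entries.
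\end{abstract}

\section{Introduction}

Free probability gives a short description of the way noise distorts the spectrum of a large data matrix. The standard model is the {\em information-plus-noise matrix}
\begin{equation}\label{model}
 W_n=\frac1N(R_n+\sigma X_n)(R_n+\sigma X_n)^*,\qquad \frac nN\to c\in(0,\infty),
\end{equation}
where $\sigma>0$ is fixed and $R_n,X_n$ are complex $n\times N$ random matrices. We call $(R_n)$ a {\em signal} if $R_n$ is independent of the noise $X_n$, and the empirical eigenvalue distribution of $\Gamma_n=\frac1NR_nR_n^*$ converges weakly, almost surely, to a nonrandom probability measure $\mu_\Gamma$.

For i.i.d.\ standard Gaussian noise and compactly supported $\mu_\Gamma$, Ryan and Debbah~\cite{RD} showed that the limit eigenvalue distribution $\mu_W$ of $W_n$ is determined by
\begin{equation}\label{formula}
 \mu_W\boxbslash\mu_c=(\mu_\Gamma\boxbslash\mu_c)\boxplus\mu_{\sigma^2I}.
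\end{equation}
Here $\mu_c$ is the Marchenko--Pastur law, $\mu_{\sigma^2I}$ is the point mass at $\sigma^2$, and $\boxbslash$ is multiplicative free deconvolution, understood at the level of moments. Dozier and Silverstein~\cite{DS} obtained the same limit, for every $\mu_\Gamma$, when the entries are i.i.d.\ with variance one. Throughout the paper $\mu_W$ denotes this law (see theorem~\ref{dsthm}), and no compactness of supports is assumed.

We ask for which noise this law is valid. We answer the question for all finite sums $X_n=\sum_kX_{nk}$ of independent centered matrices such that
\begin{align}
 \E\Tr X_nX_n^*&=(1+o(1))\,nN,\label{power}\\
 \max_k\E\Tr X_{nk}X_{nk}^*&=o(nN).\label{negligible}
\end{align}
These correspond to the normalization and the negligibility assumption in the Lindeberg--Feller theorem. The summands can be entries, columns, rows, overlapping blocks, or the terms of a matrix series.

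Some notation is needed to state the answer. Let $d=n+N$, $\tau=\frac1d\Tr$ and $\phi=\E\tau$. For a random $d\times d$ matrix $T$ put $\|T\|_p=\phi(|T|^p)^{1/p}$, while $\|T\|$ is the operator norm. A {\em contraction} is a deterministic matrix of norm at most one. For an $n\times N$ matrix $Y$ let
\[
 \hat Y=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad\text{and put}\qquad
 H_k=\frac{\hat X_{nk}}{\sqrt N},\quad H=\sum_kH_k,\quad V_k=\E H_k^2 .
\]
Let $Z$ be the matrix $H$ formed from i.i.d.\ standard complex Gaussian noise, and let $\cS(B)=\E HBH$ and $\cS_Z(B)=\E ZBZ$. The first condition says that the noise is white:
\begin{equation}\tag{N1}\label{N1}
 \delta_n:=\sup_{\|B\|\le1}\|\cS(B)-\cS_Z(B)\|_1\to0 .
\end{equation}
For the second, call a family of deterministic block diagonal orthogonal projections $P_k$ {\em admissible} if, with $Q_k=I-P_k$,
\begin{equation}\label{admissible}
 \max_k\|P_kV_kP_k\|\to0,\qquad \sum_k\|Q_kH_kQ_k\|_2^2\to0 .
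\end{equation}
The second condition says that a quadratic variation concentrates:
\begin{equation}\tag{N2}\label{N2}
 \sup_{\|B\|\le1}\Big\|\sum_k\big(H_kP_kBP_kH_k-\E H_kP_kBP_kH_k\big)\Big\|_1\to0 .
\end{equation}
Finally, let $f_t(x)=\max(-t,\min(x,t))$, $b=2+\sqrt c$ and $\bar H=f_b(H)$. Thus $\bar H$ is $H$ with its spectrum clipped beyond the Marchenko--Pastur edge. Our main result is as follows.

\begin{teo}\label{main}
Let $n/N\to c\in(0,\infty)$, and let $X_n$ be a sum of independent centered matrices satisfying \eqref{power} and \eqref{negligible}. The following are equivalent.
\begin{enumerate}
\item[(i)] For every signal, the empirical eigenvalue distribution of $W_n$ converges weakly in probability to $\mu_W$.
\item[(ii)] Condition \eqref{N1} holds, and \eqref{N2} holds for some admissible family.
\item[(iii)] For every $r\ge1$, uniformly in contractions $B_1,\dots,B_r$,
\[
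 \E\big|\tau(\bar HB_1\cdots\bar HB_r)-\phi(ZB_1\cdots ZB_r)\big|\to0 .
\]
\item[(iv)] For $r=2$ and $r=4$, uniformly in contractions $B_1,\dots,B_r$,
\[
 \phi(\bar HB_1\cdots\bar HB_r)-\phi(ZB_1\cdots ZB_r)\to0 .
\]
\end{enumerate}
In this case \eqref{N2} holds for every admissible family, and the spectral projections $P_k=\one(V_k\le\theta_n)$ are admissible if $\theta_n\to0$ slowly enough. If moreover $X_n$ can be written as a sum of independent matrices with ranks bounded by nonrandom numbers $r_{nk}$, where $\sum_kr_{nk}^2=o(n^2/\log n)$, then the convergence in (i) is almost sure.
\end{teo}

The projection $P_k$ removes the directions in which the $k$th summand has large variance. For independent entries with bounded variances one can take $P_k=I$, and \eqref{N2} amounts to Lindeberg's condition, as in Raikov's scalar theorem~\cite{GK}. For independent isotropic columns one can take $P_k=I_n\oplus0$, and \eqref{N2} is the concentration of quadratic forms in the columns. The norm in \eqref{N1} is the one used in~\cite{BBLM} as a noncommutative version of the cut norm.

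Neither condition can be omitted. If $n=N$ and $X_n$ is a GUE matrix, then $\frac1NX_nX_n^*$ has the Marchenko--Pastur limit, but \eqref{N1} fails. So the law can hold for the zero signal and fail for another. If the columns of a Gaussian matrix are multiplied by i.i.d.\ scalars with second moment one and nonconstant modulus, then \eqref{N1} holds and \eqref{N2} fails. Some assumption like \eqref{negligible} is also needed. Take $n=N$ and the single summand $X_n=\sqrt N\,UDU'$, where $U,U'$ are independent Haar unitaries and $D$ is diagonal, with half of its diagonal entries $0$ and half $\sqrt2$. The limit of $UDU'$ is $R$-diagonal, with the same cumulants up to order four as a circular element. Hence (iv) holds, while (i) fails.

Section~\ref{known} makes the criterion explicit in four cases. Under \eqref{power}, statement (i) is equivalent to
\begin{enumerate}
\item \eqref{N1} and a matrix Lindeberg condition, if $\max_k\|V_k\|\to0$;
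\item \eqref{N1} alone, for centered Gaussian noise with arbitrary covariance;
\item concentration of $x_j^*Ax_j$ around $\Tr A$ on average, for independent centered columns $x_j$;
\item Lindeberg's condition and convergence of the variance profile to $1$ in cut norm, for independent centered entries.
\end{enumerate}
The convergence is almost sure in the last two cases, so the noise of~\cite{RD} and the centered noise of~\cite{DS} are included. Statement (iii) likewise extends asymptotic freeness from deterministic matrices, on which the proof in~\cite{RD} rests, to every noise satisfying (ii).

Most work since~\cite{RD} has given sufficient conditions for a limit law. Benaych-Georges~\cite{BG1,BG2} treated unitarily invariant noise and explained \eqref{formula} by rectangular free convolution. Variance profiles and correlated coordinates, which in general lead to other limits, are treated in~\cite{HLN,ZBH}, and the cut norm was applied to variance profiles in~\cite{Zhu}. Concentration of quadratic forms was used by Bai and Zhou~\cite{BZ}. The closest predecessor of theorem~\ref{main} is due to Yaskov~\cite{Y}. He proved that this condition is sufficient in the presence of a bounded deterministic signal, also for certain dependent columns. He also proved that, for i.i.d.\ isotropic columns, it is necessary if all projections of the sample are to obey the Marchenko--Pastur law. Xie~\cite{Xie} has extended this converse to i.i.d.\ columns with a random radius and no moments. Our use of signals to test the noise parallels their use of projections.

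For unstructured models, Bandeira, Boedihardjo and van Handel~\cite{BBvH}, building on Tropp~\cite{T2}, proved asymptotic freeness of Gaussian matrices whose entry covariance matrix has small norm. Brailovskaya and van Handel~\cite{BvH} compared a sum of independent small matrices with a Gaussian matrix. These results are quantitative and also control the spectral edges, which ours do not, but their smallness assumptions are not necessary for (i). A column of $X_n$ is not a small summand, and section~\ref{few} gives Gaussian noise which satisfies (i) although the norm of the covariance matrix of $H$ diverges.

The new content of theorem~\ref{main} is a condition which is both necessary and sufficient for arbitrary independent summands, and its equivalence with (iii) and (iv). Two steps make this possible. Theorem~\ref{projthm} shows that whiteness alone produces admissible projections. Formula \eqref{cumulant} then turns the fourth cumulant of the noise into a covariance, from which a suitable choice of signals extracts sums of squares. The implication from (iv) to (iii) is a fourth moment theorem in the spirit of~\cite{NP,KNPS,Ar}.

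The paper has the following plan. Section~\ref{prelim} collects notation and elementary estimates. Section~\ref{proofsec} reduces theorem~\ref{main} to four auxiliary theorems and then proves them. Section~\ref{known} treats the cases listed above, and section~\ref{few} constructs noise from very few random variables.

\section{Notation and preliminaries}\label{prelim}

We use the following result only for standard complex Gaussian noise.

\begin{teo}[{\cite[Theorem 1.1]{DS}}]\label{dsthm}
If the entries of $X_n$ are i.i.d.\ with a fixed law of variance one, then for every signal the empirical eigenvalue distribution of $W_n$ converges weakly, almost surely, to a probability measure $\mu_W$ which depends only on $\mu_\Gamma$, $c$ and $\sigma$.
\end{teo}

The spectrum of $\hat Y$ is symmetric, and $\Tr g(\hat Y^2)=2\Tr g(YY^*)+(N-n)g(0)$. Weak convergence of the eigenvalue distribution of $YY^*$ is therefore equivalent to that of $\hat Y$. We recall that $\E\|Z\|^p=O(1)$ for every $p$, and that the limit distribution of $Z$ is supported in $[-1-\sqrt c,1+\sqrt c]$.

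All estimates involving contractions are uniform in those contractions, and $\lesssim$ hides a constant independent of $n$. A tilde denotes an independent copy of the whole family $(H_k)$. Deterministic linear maps such as $\cS$ are applied to random matrices pointwise. For a family of random matrices we write
\[
 [T_k]_p=\Big(\sum_k\|T_k\|_p^p\Big)^{1/p}.
\]
H\"older's inequality holds for both $\|\cdot\|_p$ and $[\cdot]_p$. For independent centered $T_k$ we have $\|\sum_kT_k\|_2=[T_k]_2$.

With $\Pi_1=I_n\oplus0$ and $\Pi_2=0\oplus I_N$,
\begin{equation}\label{SZ}
 \tau(A\cS_Z(B))=\frac dN\big(\tau(\Pi_1A)\tau(\Pi_2B)+\tau(\Pi_2A)\tau(\Pi_1B)\big).
\end{equation}
In particular $\|\cS_Z(I)\|=\max(1,n/N)\le b^2$ for large $n$. The bilinear form
\[
 u(A,B)=\tau\big(A(\cS-\cS_Z)(B)\big)
\]
is symmetric, and $\delta_n$ is the supremum of $|u|$ over pairs of contractions. Since $H$ and $Z$ are off-diagonal, $u$ pairs the two diagonal blocks with each other and each off-diagonal block with itself. It vanishes on all other pairs of blocks.

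Two standard facts will be used without comment. A contraction is a linear combination of orthogonal projections with coefficients of total modulus at most $4$. Clipping the singular values of $T$ at $t$ gives the nearest matrix of norm at most $t$ in the Hilbert--Schmidt norm, and the normalized squared distance is $\tau((|T|-t)_+^2)\le\tau((T^*T-t^2)_+)$.

\begin{lem}\label{psilem}
For $a\ge0$ and Hermitian $T$ let $\psi_a(T)=\tau((T-a)_+)$. Then $\psi_a$ is increasing, convex, and $1$-Lipschitz for the norm $\tau|\cdot|$. The map $T\mapsto\psi_a(T^2)$ is convex. If $T_k\ge0$, then $\sum_k\psi_a(T_k)\le\psi_a(\sum_kT_k)$.
\end{lem}

\begin{proof}
We have $\psi_a(T)=\max_E\tau(E(T-a))$, the maximum being over orthogonal projections. This gives all claims but the last, which is a case of Rotfel'd's inequality. For that one, let $E_k=\one(T_k>a)$ and let $E$ project onto the sum of their ranges. Then $\tau(ET_k)\ge\tau(E_kT_k)$ and $\tau(E)\le\sum_k\tau(E_k)$.
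\end{proof}

The next lemma is the trace exponential bound behind the matrix Bernstein inequality.

\begin{lem}[{\cite[Lemmas 3.4 and 6.7]{T1}}]\label{tropp}
Let $T_k$ be independent centered Hermitian matrices with $\|T_k\|\le K$ and $\|\sum_k\E T_k^2\|\le K^2$. Then $\phi(\exp(\pm K^{-1}\sum_kT_k))\le\exp(e-2)$. In particular $\|\sum_kT_k\|_p/K$ is bounded by a constant depending only on $p<\infty$.
\end{lem}

\begin{lem}\label{linear}
For every contraction $B$ we have $\E|\tau(HB)|^2\le\delta_n+\frac1{dN}$.
\end{lem}

\begin{proof}
If $U$ is a Haar unitary, then $|\tau(T)|^2=\E_U\tau(UTU^*T^*)$ for every $T$. Hence $\E|\tau(HB)|^2=\E_U\tau(U\cS(BU^*B^*))$. This differs by at most $\delta_n$ from the same expression for $Z$, which is $\E|\tau(ZB)|^2\le1/(dN)$.
\end{proof}

\subsection{Bounded arrays}

By an {\em array} we mean a family $(H_k)$, depending on $n$, of independent centered off-diagonal Hermitian matrices with $[H_k]_2=O(1)$.

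\begin{defin}
An array $(H_k')$ is {\em equivalent} to $(H_k)$ if $H_k'$ is a function of $H_k$ and $[H_k-H_k']_2\to0$. An array is {\em bounded} if $\|H_k\|\le K$ and $\|\sum_kV_k\|\le K^2$ for a constant $K$. A family of deterministic block diagonal projections is {\em weakly admissible} if $[P_kV_kP_k]_2\to0$ and $[Q_kH_kQ_k]_2\to0$.
\end{defin}

By the Cauchy--Schwarz inequality, passing to an equivalent array does not affect \eqref{power}, \eqref{negligible}, \eqref{N1}, or \eqref{N2} for a given family. Statement (i) depends only on the law of $X_n$, so we may take signals independent of all the summands. Since $\|H-H'\|_2\to0$, the resolvent identity shows that (i) is unaffected as well.

\begin{lem}\label{transfer}
An admissible family for $(H_k)$ is weakly admissible for every equivalent bounded array $(H_k')$.
\end{lem}

\begin{proof}
The condition on $Q_kH_k'Q_k$ is clear. Let $V_k'=\E H_k'^2$, so that $\|V_k'\|\le K^2$ and $[V_k-V_k']_1\to0$. Replacing one factor $V_k'$ by $V_k$ gives
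\[
 \sum_k\tau\big((P_kV_k'P_k)^2\big)\le\max_k\|P_kV_kP_k\|\sum_k\tau(V_k')+K^2[V_k-V_k']_1\to0.\qedhere
\]
\end{proof}

Given a bounded array and a weakly admissible family, put
\[
 C_k=P_kH_kQ_k,\quad D_k=P_kH_kP_k,\quad J_k=Q_kH_kQ_k,\quad L_k=C_k+\tfrac12D_k,\quad U_k=P_kV_kP_k .
\]
Then
\begin{equation}\label{split}
 H_k=L_k+L_k^*+J_k,\qquad \E L_kL_k^*\le\E(C_kC_k^*+D_k^2)=U_k .
\end{equation}
The quantities $[H_k]_2$ and $[H_k]_4$ are at most $K$, while $[U_k]_2$, $[J_k]_2$ and $[J_k]_4$ tend to zero. We also put
\[
 \cS_k(B)=\E H_kBH_k,\qquad M_k(B)=\E C_k^*BC_k,\qquad \Delta_k(B)=C_k^*BC_k-M_k(B).
\]

\begin{lem}\label{blocks}
For a bounded array, a weakly admissible family and contractions $B$, the following hold.
\begin{enumerate}
\item[(a)] If $T_k$ is independent of $H_k$ for each $k$, then $[L_k^*T_k]_2^2\le[U_k]_2[T_k]_4^2$.
\item[(b)] $[\cS_k(B)-M_k(B)]_2\to0$.
\item[(c)] $[C_kBC_k]_2^2\lesssim[\Delta_k(I)]_2+[U_k]_2$.
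\item[(d)] Condition \eqref{N2} is equivalent to
\begin{equation}\label{N2prime}
 [D_k]_4\to0\qquad\text{and}\qquad\sup_{\|B\|\le1}[\Delta_k(B)]_2\to0 .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \eqref{split}, $\|L_k^*T_k\|_2^2\le\phi(T_k^*U_kT_k)\le\|U_k\|_2\|T_k\|_4^2$. Now sum over $k$.

(b) Let $S,T$ be random matrices and $(\tilde S,\tilde T)$ an independent copy of the pair. By Cauchy--Schwarz,
\[
 \|\E ST\|_2^2=\phi(\tilde S^*S\,T\tilde T^*)\le\|\tilde S^*S\|_2\|T\tilde T^*\|_2=\|\E SS^*\|_2\|\E T^*T\|_2 .
\]
Hence $[\E P_kH_kT_k]_2^2\le[U_k]_2[T_k]_4^2$ for arbitrary $T_k$. Apply this bound, its adjoint, and $[J_k]_4\to0$ to
\[
 H_kBH_k-C_k^*BC_k=(P_kH_k+J_k)BH_k+C_k^*B(H_kP_k+J_k).
\]

(c) Insert $C_k^*C_k=\Delta_k(I)+M_k(I)$ in $\|C_kBC_k\|_2^2=\phi(B^*C_k^*C_kB\,C_kC_k^*)$. Since $M_k(I)$ is deterministic and $\E C_kC_k^*\le U_k$, the result is at most $(\|\Delta_k(I)\|_2+\|U_k\|_2)\|H_k\|_4^2$. Sum over $k$.

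(d) It is enough to consider Hermitian $B$. Let $\Xi_k(B)$ be the $k$th summand in \eqref{N2}. Then $\|\Xi_k(B)\|\le2K^2$ and $\E\,\Xi_k(B)^2\le K^2V_k$, so $\|\sum_k\Xi_k(B)\|_4=O(1)$ by lemma~\ref{tropp}. As $\|T\|_1\le\|T\|_2\le\|T\|_1^{1/3}\|T\|_4^{2/3}$, condition \eqref{N2} is equivalent to $\sup_B[\Xi_k(B)]_2\to0$. This implies \eqref{N2prime}, because
\[
 Q_k\Xi_k(B)Q_k=\Delta_k(B),\qquad P_k\Xi_k(I)P_k=D_k^2-\E D_k^2,\qquad 0\le\E D_k^2\le U_k .
\]
Conversely, $P_kH_k=C_k+D_k$ gives $[\Xi_k(B)-\Delta_k(B)]_2\lesssim[D_k]_4$.
\end{proof}

\section{Proof of theorem~\ref{main}}\label{proofsec}

We state four auxiliary theorems and deduce theorem~\ref{main} from them. Their proofs occupy the subsections which follow. The first theorem reduces both directions to bounded arrays, with a bound independent of $n$.

\begin{teo}\label{truncthm}
Assume \eqref{power}. Suppose that either (ii) holds or
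\begin{equation}\label{tail}
 \phi\big((H^2-b^2)_+\big)\to0 .
\end{equation}
Then there is a bounded array equivalent to $(H_k)$. Under \eqref{tail} we also have
\begin{equation}\label{jumps}
 \sum_k\phi\big((H_k^2-4b^2)_+\big)\to0 .
\end{equation}
\end{teo}

The second theorem supplies admissible projections.

\begin{teo}\label{projthm}
Assume \eqref{power} and \eqref{negligible}, and that \eqref{N1} holds with the supremum restricted to block diagonal $B$. Then $P_k=\one(V_k\le\theta_n)$ is an admissible family if $\theta_n\to0$ slowly enough.
\end{teo}

The third theorem gives sufficiency. Fix nonreal numbers $z_1,\dots,z_r$. A {\em word} is a function of a Hermitian matrix $T$ of the form
\begin{equation}\label{word}
 F(T)=B_0G_1B_1\cdots G_rB_r,\qquad G_j=(T+A-z_j)^{-1},
\end{equation}
where the $B_j$ are contractions and $A$ is any deterministic Hermitian matrix.

\begin{teo}\label{suffthm}
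Suppose that a bounded array satisfies \eqref{negligible} and \eqref{N1}, and satisfies \eqref{N2} for a weakly admissible family. Then, uniformly in $A$ and $B_0,\dots,B_r$,
\begin{equation}\label{wordconv}
 \E\big|\tau(F(H))-\phi(F(Z))\big|^2\to0 .
\end{equation}
\end{teo}

The fourth theorem gives necessity.

\begin{teo}\label{necthm}
Suppose that a bounded array satisfies, for $r\in\{2,4\}$ and $m\in\{0,2,4\}$,
\begin{equation}\label{sym}
 \sum_{a_1+\dots+a_r=m}\Big(\phi(H\hat R^{a_1}\cdots H\hat R^{a_r})-\phi(Z\hat R^{a_1}\cdots Z\hat R^{a_r})\Big)\to0
\end{equation}
uniformly in $n\times N$ contractions $R$, the sum being over nonnegative integers. Then \eqref{N1} holds, and \eqref{N2} holds for every weakly admissible family.
\end{teo}

\begin{proof}[Proof of theorem~\ref{main}]
{\em (ii) implies (i).} By theorem~\ref{truncthm} and lemma~\ref{transfer}, theorem~\ref{suffthm} applies to an equivalent bounded array. Words are Lipschitz in the Hilbert--Schmidt norm, uniformly in $A$, so \eqref{wordconv} holds for $H$ itself. Condition on $R_n$, and take $F(T)=(T+A-z)^{-1}$ with $A=\hat R_n/(\sigma\sqrt N)$. By theorem~\ref{dsthm}, the conditional expectation of $\tau(F(Z))$ converges for almost every realization of the signal. By \eqref{wordconv}, $\tau(F(H))$ converges in probability to the same limit. Convergence of these Stieltjes transforms gives (i).

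Replacing a summand of rank at most $r_{nk}$ by another one changes $\tau((H+A-z)^{-1})$ by $O(r_{nk}/d)$. Under the rank assumption, McDiarmid's inequality~\cite{BLM} and the Borel--Cantelli lemma therefore show that this trace minus its conditional expectation given $R_n$ tends to zero almost surely. As \eqref{wordconv} is uniform in $A$, the convergence in (i) is then almost sure.

{\em (ii) implies (iii).} The functions $(x-z)^{-1}$ span a dense subspace of $C_0(\mathbb R)$. So \eqref{wordconv} with $A=0$ gives
\[
 \E\big|\tau(g(H)B_1\cdots g(H)B_r)-\phi(g(Z)B_1\cdots g(Z)B_r)\big|\to0
\]
for $g\in C_0(\mathbb R)$. Choose $g$ with $g(x)=x$ on $[-b,b]$. The common limit distribution of $H$ and $Z$ is supported in $(-b,b)$. Hence $\|g(H)-\bar H\|_p\to0$ and $\|g(Z)-Z\|_p\to0$ for all $p<\infty$, and (iii) follows. Clearly (iii) implies (iv).

{\em Each of (i) and (iv) implies (ii).} In both cases $\phi(\bar H^2)-\phi(Z^2)\to0$; in case (i) use the zero signal. By \eqref{power} also $\phi(H^2)-\phi(Z^2)\to0$. Since $H^2-\bar H^2=(H^2-b^2)_+$, we obtain \eqref{tail}. Let $(H_k')$ be the bounded array from theorem~\ref{truncthm}. Its sum $H'$ is bounded in every $\|\cdot\|_p$ by lemma~\ref{tropp}. We claim that $H'$ satisfies \eqref{sym}.

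In case (iv) this follows from H\"older's inequality, since $\|H'-\bar H\|_2\to0$ by \eqref{tail}.

In case (i), let $R$ be a sequence of $n\times N$ contractions whose singular value distributions converge. Using the signal $\sigma\sqrt NR$, we see that $\hat R+H'$ and $\hat R+Z$ have the same limit distribution. All their moments are bounded, so
\begin{equation}\label{moments}
 \phi((\hat R+H')^p)-\phi((\hat R+Z)^p)\to0\qquad(p=1,2,\dots).
\end{equation}
This holds uniformly in all contractions $R$. Otherwise it would fail along a subsequence on which the singular value distributions converge. Such a subsequence can be completed to a full sequence with the same limit, by rectangular diagonal matrices of quantiles, which is a contradiction. Now replace $R$ by $tR$ with $|t|\le1$. The left side of \eqref{moments} is a polynomial in $t$ of degree at most $p$, so each of its coefficients tends to zero. For $p=m+r$, cyclicity of the trace shows that the coefficient of $t^m$ is $p/r$ times the sum in \eqref{sym}. This proves the claim.

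Theorem~\ref{necthm} now gives \eqref{N1} for $H'$, and hence for $H$. By theorem~\ref{projthm} the spectral projections are admissible. Any admissible family is weakly admissible for $(H_k')$ by lemma~\ref{transfer}. So \eqref{N2} holds with that family for $(H_k')$, and hence for $(H_k)$.
\end{proof}

\subsection{The proof of theorem~\ref{truncthm}}

We first show that in both cases
\begin{equation}\label{T}
 \psi_{b^2}(\cS(I))\to0,\qquad[H_k-f_{2b}(H_k)]_2\to0 .
\end{equation}

Assume \eqref{tail}. The first limit is Jensen's inequality. Let $\varepsilon_k$ be independent random signs, independent of everything else. The average of $(\sum_k\varepsilon_kH_k)^2$ over the signs is $\sum_kH_k^2$. By lemma~\ref{psilem},
\[
 \sum_k\E\psi_{4b^2}(H_k^2)\le\E\psi_{4b^2}\Big(\big(\sum_k\varepsilon_kH_k\big)^2\Big)\le\E\psi_{4b^2}\big((H-\tilde H)^2\big)\le4\,\E\psi_{b^2}(H^2).
\]
The second inequality is Jensen's, since $\sum_k\varepsilon_k(H_k-\tilde H_k)$ has the law of $H-\tilde H$. The third is convexity. This proves \eqref{jumps}, which implies the second limit in \eqref{T}.

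Assume (ii) instead. The first limit follows from \eqref{N1} and $\cS_Z(I)\le b^2$. Put $Y_k=P_kH_k$ and $T=\sum_kY_k^*Y_k$. Then $\E T\le\cS(I)$, and $\|T-\E T\|_1\to0$ by \eqref{N2}. Lemma~\ref{psilem} gives
\[
 \sum_k\E\psi_{b^2}(Y_k^*Y_k)\le\E\psi_{b^2}(T)\le\|T-\E T\|_1+\psi_{b^2}(\cS(I))\to0 .
\]
So there are $Y_k'$ of norm at most $b$ with $[Y_k-Y_k']_2\to0$. Now $H_k=Y_k+Q_kY_k^*+Q_kH_kQ_k$, and $Y_k'+Q_kY_k'^*$ has norm at most $2b$. The second limit in \eqref{T} follows from \eqref{admissible} and the nearest point property of clipping.

Given \eqref{T}, let $E=\one(\cS(I)\le2b^2)$, a block diagonal projection. Then
\begin{equation}\label{compress}
 [H_k-EH_kE]_2^2\le2\tau\big((I-E)\cS(I)\big)\le4\psi_{b^2}(\cS(I))\to0 .
\end{equation}
Put $H_k'=E\big(f_{2b}(H_k)-\E f_{2b}(H_k)\big)E$. This matrix is off-diagonal because $f_{2b}$ is odd. By \eqref{T} and \eqref{compress} the new array is equivalent to $(H_k)$. It is bounded, since $\|H_k'\|\le4b$ and $\sum_k\E H_k'^2\le E\cS(I)E\le2b^2$. \qed

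\subsection{The proof of theorem~\ref{projthm}}

Fix $\theta>0$ and put $Q_k=\one(V_k>\theta)$, which is block diagonal. By a diagonal argument it suffices to show that $[Q_kH_kQ_k]_2\to0$ for each fixed $\theta$.

Let $\delta_n'\to0$ be the supremum in \eqref{N1} over block diagonal $B$. Then $\psi_{b^2}(\cS(I))\le\delta_n'$, so \eqref{compress} holds, and we may estimate $[Q_kEH_kEQ_k]_2$ instead. Put $T_k=EQ_kE\ge0$. Since $Q_k\le V_k/\theta$,
\[
 \sum_kT_k\le2b^2/\theta,\qquad\tau(T_k)\le\tau(V_k)/\theta .
\]
By positivity, $T_\varepsilon=\sum_k\varepsilon_kT_k$ has norm at most $2b^2/\theta$ for every choice of signs. Averaging over the signs gives
\[
 \Big|\sum_ku(T_k,T_k)\Big|=|\E_\varepsilon u(T_\varepsilon,T_\varepsilon)|\le4b^4\delta_n'/\theta^2 .
\]
Each of the numbers $\phi(T_kH_lT_kH_l)$ is nonnegative. Hence, by \eqref{SZ},
\[
 [Q_kEH_kEQ_k]_2^2=\sum_k\phi(T_kH_kT_kH_k)\le\sum_k\tau(T_k\cS(T_k))\le\frac{4b^4\delta_n'}{\theta^2}+\frac d{N\theta^2}\sum_k\tau(V_k)^2 .
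\]
The last sum tends to zero by \eqref{power} and \eqref{negligible}. \qed

\subsection{The proof of theorem~\ref{suffthm}}

We prove an approximate integration by parts formula for $H$, and then use the usual Gaussian interpolation, as in~\cite{BBvH,BvH}. Constants may depend on $r$, $K$ and the $z_j$, but not on $A$.

Define the linear maps $\Phi_k(B)=\E L_k^*BH_k$ and $\Lambda_k(B)=L_k^*BH_k-\Phi_k(B)$. The matrix $L_k^*BH_k$ is $C_k^*BC_k+C_k^*BC_k^*$ plus terms containing a factor $D_k$ or $J_k$. Parts (c) and (d) of lemma~\ref{blocks} therefore give
\begin{equation}\label{lambda}
 \lambda_n:=\sup_{\|B\|\le1}[\Lambda_k(B)]_2\to0 .
\end{equation}

For a word \eqref{word} put $F_j^-=B_0G_1\cdots B_{j-1}G_j$ and $F_j^+=G_jB_j\cdots G_rB_r$. The resolvent identity gives
\begin{equation}\label{telescope}
 F(T)-F(T')=-\sum_jF_j^-(T')(T-T')F_j^+(T)=-\sum_jF_j^-(T)(T-T')F_j^+(T').
\end{equation}
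Words are bounded in norm and Lipschitz in every Schatten norm, and the adjoint of a word is a word. Fix $s\in[0,1]$, and abbreviate $F(sH)$ to $F$ and $F(s(H-H_k))$ to $F^{(k)}$. Then $F^{(k)}$ is independent of $H_k$, and $\|F-F^{(k)}\|_p\lesssim\|H_k\|_p$.

\medskip\noindent{\em Step 1: decoupling.} We claim that for any two words $F_1,F_2$, uniformly in $s$,
\begin{equation}\label{decouple}
 \sum_k\phi\big(L_k^*F_1^{(k)}H_kF_2\big)=\sum_k\phi\big(\tilde L_k^*F_1\tilde H_kF_2\big)+o(1).
\end{equation}
By lemma~\ref{blocks}(a), applied to the independent copy,
\begin{equation}\label{small}
 \big[\tilde L_k^*(F_1-F_1^{(k)})\big]_2\lesssim[U_k]_2^{1/2}\to0 .
\end{equation}
Write $L_k^*F_1^{(k)}H_k=\Phi_k(F_1^{(k)})+\Lambda_k(F_1^{(k)})$. The first part contributes $\sum_k\phi(\tilde L_k^*F_1^{(k)}\tilde H_kF_2)$, which is the right side of \eqref{decouple} by \eqref{small}. The second part has conditional mean zero given $(H_l)_{l\ne k}$. Its contribution therefore equals
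\[
 \sum_k\phi\big(\Lambda_k(F_1^{(k)})(F_2-F_2^{(k)})\big)=O\big([\Lambda_k(F_1^{(k)})]_2\big).
\]
For each $k$, the matrices $\Lambda_k(F_1^{(k)})$ and $\tilde\Lambda_k(F_1^{(k)})$ have the same law. Since centering does not increase $\|\cdot\|_2$,
\[
 [\tilde\Lambda_k(F_1^{(k)})]_2\le[\tilde\Lambda_k(F_1)]_2+K\big[\tilde L_k^*(F_1-F_1^{(k)})\big]_2 .
\]
The matrix $F_1$ does not depend on $k$ and is independent of the copy. Conditioning on it shows that the first term is $O(\lambda_n)$. This proves \eqref{decouple}.

\medskip\noindent{\em Step 2: integration by parts.} Since $H_k$ is centered, \eqref{split} gives
\[
 \phi(HF)=\sum_k\phi\big((L_k^*+L_k+J_k)(F-F^{(k)})\big).
\]
For the term with $L_k^*$ use the first expansion in \eqref{telescope}. It produces $-s\,\phi(L_k^*(F_j^-)^{(k)}H_kF_j^+)$, to which \eqref{decouple} applies. For the term with $L_k$ use the second expansion. It produces $-s$ times
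\[
 \phi\big(L_kF_j^-H_k(F_j^+)^{(k)}\big)=\overline{\phi\big(L_k^*(F_j^{+*})^{(k)}H_kF_j^{-*}\big)},
\]
so \eqref{decouple} applies again. The terms with $J_k$, and the corresponding decoupled terms with $\tilde J_k$, sum to $O([J_k]_2)$. Thus
\[
 \phi(HF)=-s\sum_j\sum_k\phi(\tilde H_kF_j^-\tilde H_kF_j^+)+o(1)=-s\sum_j\phi\big(\cS(F_j^-)F_j^+\big)+o(1).
\]
Applying \eqref{N1} pointwise to the bounded matrices $F_j^\pm$, we obtain
\begin{equation}\label{stein}
 \phi(HF(sH))=-s\sum_j\phi\big(\cS_Z(F_j^-(sH))F_j^+(sH)\big)+o(1).
\end{equation}
By Gaussian integration by parts, $Z$ satisfies \eqref{stein} with no error term.

\medskip\noindent{\em Step 3: the mean.} Take $Z$ independent of $H$, and let $T_\alpha=H\sin\alpha+Z\cos\alpha$ for $0\le\alpha\le\pi/2$. With $\Theta=-\sum_jF_j^+F_j^-$, which is a sum of words,
\[
 \frac{\partial}{\partial\alpha}\phi(F(T_\alpha))=\cos\alpha\;\phi(H\Theta(T_\alpha))-\sin\alpha\;\phi(Z\Theta(T_\alpha)).
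\]
In the first term condition on $Z$, absorb $Z\cos\alpha$ in $A$, and use \eqref{stein} with $s=\sin\alpha$. In the second condition on $H$ and use the exact formula with $s=\cos\alpha$. The main terms cancel, so the derivative tends to zero uniformly in $\alpha$. Hence $\phi(F(H))-\phi(F(Z))\to0$.

\medskip\noindent{\em Step 4: the variance.} Take $s=1$. By \eqref{telescope}, $\tau(F)-\tau(F^{(k)})=\tau(H_k\Theta^{(k)})+O(\tau(H_k^2))$. The Efron--Stein inequality~\cite{BLM} gives
\[
 \operatorname{Var}\tau(F)\le\sum_k\E|\tau(F)-\tau(F^{(k)})|^2\lesssim\sum_k\E|\tau(\tilde H_k\Theta^{(k)})|^2+\sum_k\E\,\tau(H_k^2)^2 .
\]
By independence, $\E|\tau(\tilde H_k(\Theta-\Theta^{(k)}))|^2\lesssim\tau(V_k)^2$, and $\sum_k\tau(V_k)^2\to0$ by \eqref{negligible}. Also
\[
 \sum_k\E|\tau(\tilde H_k\Theta)|^2=\E|\tau(\tilde H\Theta)|^2\to0
\]
by lemma~\ref{linear}, applied conditionally on $H$. So the first sum tends to zero. For the second, write
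\[
 \tau(H_k^2)=2\tau(\Delta_k(I))+2\tau(M_k(I))+\tau(D_k^2)+\tau(J_k^2).
\]
The second sum is then at most a constant times $[\Delta_k(I)]_2^2+\sum_k\tau(V_k)^2+[D_k]_4^4+[J_k]_4^4$, which tends to zero. Together with step 3 this proves \eqref{wordconv}. \qed

\subsection{The proof of theorem~\ref{necthm}}

Since the array is bounded, $\|\cS(B)\|\le K^2\|B\|$. By Cauchy--Schwarz also $|u(A,B)|\lesssim\|A\|_2\|B\|_2$ for deterministic $A,B$.

\medskip\noindent{\em Step 1: whiteness.} The case $(r,m)=(2,2)$ of \eqref{sym} reads
\[
 2u(I,\hat R^2)+u(\hat R,\hat R)\to0 .
\]
Replacing $R$ by $iR$ preserves the first term. It changes the sign of the second, because $u$ pairs each off-diagonal block with itself. So both terms tend to zero. By polarization and linearity, $u\to0$ uniformly on pairs of off-diagonal contractions.

Let $E\in M_n(\mathbb C)$ and $E'\in M_N(\mathbb C)$ be projections of equal rank. Choose a partial isometry $R$ with $\hat R^2=E\oplus E'$, so that $\hat R^3=\hat R$. The case $(r,m)=(2,4)$ reads
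\[
 2u(I,\hat R^2)+2u(\hat R,\hat R)+u(\hat R^2,\hat R^2)\to0 .
\]
Hence $u(E\oplus0,0\oplus E')=\frac12u(\hat R^2,\hat R^2)\to0$.

For unequal ranks, fix $\epsilon>0$. If the smaller rank is at most $\epsilon d$, then $|u(E\oplus0,0\oplus E')|\lesssim\sqrt\epsilon$. Otherwise the projection of larger rank is a multiple, by a factor at most $1/\epsilon$, of an average of projections of the smaller rank, and the equal rank case applies. So $u(E\oplus0,0\oplus E')\to0$ uniformly in all projections. Therefore $u\to0$ uniformly on block diagonal contractions, and \eqref{N1} follows.

\medskip\noindent{\em Step 2: the fourth moment.} Fix a weakly admissible family and contractions $B_1,\dots,B_4$, and put
\[
 \kappa(B_1,\dots,B_4)=\phi(HB_1\cdots HB_4)-\phi(ZB_1\cdots ZB_4).
\]
Expand each factor $H=\sum_kH_k$. Only terms in which every index occurs at least twice survive. Adding and subtracting the diagonal terms in each of the three pairings gives
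\begin{align}
 \phi(HB_1\cdots HB_4)={}&\tau\big(\cS(B_1)B_2\cS(B_3)B_4\big)+\tau\big(B_1\cS(B_2)B_3\cS(B_4)\big)\notag\\
 &+\phi(HB_1\tilde HB_2HB_3\tilde HB_4)-\sum_k\phi(H_kB_1\tilde H_kB_2H_kB_3\tilde H_kB_4)\label{expand}\\
 &+\sum_k\Big(\phi(H_kB_1\cdots H_kB_4)-\tau\big(\cS_k(B_1)B_2\cS_k(B_3)B_4\big)-\tau\big(B_1\cS_k(B_2)B_3\cS_k(B_4)\big)\Big).\notag
\end{align}
By \eqref{N1}, $\cS$ may be replaced by $\cS_Z$ in the first line. We show that the two crossing terms in the second line tend to zero.

The first crossing term equals $\phi(\cS(B_1\tilde HB_2)B_3\tilde HB_4)$. By lemma~\ref{tropp}, $\|\tilde H-f_t(\tilde H)\|_2\le\|H\|_4^2/t\lesssim1/t$. Using the two bounds on $u$, we see that replacing $\cS$ by $\cS_Z$ costs $O(\delta_nt^2+1/t)$ for every $t\ge1$, hence $o(1)$. After the replacement the term tends to zero by \eqref{SZ} and lemma~\ref{linear}. The same holds for the crossing term in Wick's formula for $Z$.

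In the second crossing term, split the first factor as $H_k=L_k+L_k^*+J_k$. Group $L_k$ with the copy $\tilde H_k$ which precedes it cyclically, and $L_k^*$ with the copy which follows it. The term is then bounded in modulus by
\[
 \big([L_k^*B_4^*\tilde H_k]_2+[L_k^*B_1\tilde H_k]_2\big)[H_k]_4^2+[J_k]_4[H_k]_4^3,
\]
which tends to zero by lemma~\ref{blocks}(a).

Subtract Wick's formula for $Z$ from \eqref{expand}, and use lemma~\ref{blocks}(b). We find
\begin{multline}\label{kappa}
 \kappa(B_1,\dots,B_4)=\sum_k\Big(\phi(H_kB_1\cdots H_kB_4)-\tau\big(M_k(B_1)B_2M_k(B_3)B_4\big)\\
 -\tau\big(B_1M_k(B_2)B_3M_k(B_4)\big)\Big)+o(1).
\end{multline}

\medskip\noindent{\em Step 3: the zero signal.} We have $P_kH_k^2P_k=C_kC_k^*+D_k^2$ and $Q_kH_k^2Q_k=C_k^*C_k+J_k^2$. These two compressions of $H_k^2$ are orthogonal, and all four terms are positive semidefinite. Therefore
\[
 \|H_k\|_4^4\ge2\|C_k^*C_k\|_2^2+\|D_k\|_4^4 .
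\]
So \eqref{kappa} gives $\kappa(I,I,I,I)\ge2[\Delta_k(I)]_2^2+[D_k]_4^4-o(1)$. By the case $(r,m)=(4,0)$ of \eqref{sym},
\begin{equation}\label{zero}
 [\Delta_k(I)]_2\to0,\qquad[D_k]_4\to0 .
\end{equation}

By H\"older's inequality we may now replace $H_k$ by $C_k+C_k^*$ in the first term of \eqref{kappa}. Of the sixteen resulting products, fourteen contain $C_kB_jC_k$ or $C_k^*B_jC_k^*$ when read cyclically. Their sums over $k$ tend to zero by lemma~\ref{blocks}(c) and \eqref{zero}. The other two alternate between $C_k$ and $C_k^*$, and the two subtracted terms in \eqref{kappa} center them. Thus
\begin{equation}\label{cumulant}
 \kappa(B_1,\dots,B_4)=\sum_k\phi\big(\Delta_k(B_1)B_2\Delta_k(B_3)B_4\big)+\sum_k\phi\big(B_1\Delta_k(B_2)B_3\Delta_k(B_4)\big)+o(1).
\end{equation}

\medskip\noindent{\em Step 4: general signals.} Insert \eqref{cumulant} in \eqref{sym} with $r=4$. The two sums contribute equally, by a cyclic shift of the exponents. Hence, for $m=2$ and $m=4$,
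\[
 \sum_{a_1+\dots+a_4=m}\ \sum_k\phi\big(\Delta_k(\hat R^{a_1})\hat R^{a_2}\Delta_k(\hat R^{a_3})\hat R^{a_4}\big)\to0 .
\]
The inner sum is at most $[\Delta_k(\hat R^{a_1})]_2[\Delta_k(\hat R^{a_3})]_2$ in modulus, and each factor is at most $K^2$. By \eqref{zero}, terms with $a_1=0$ or $a_3=0$ tend to zero. For $m=2$ only the exponents $(1,0,1,0)$ remain. As $\Delta_k(\hat R)$ is Hermitian, this gives $[\Delta_k(\hat R)]_2\to0$. Terms with $a_1=1$ or $a_3=1$ therefore tend to zero too. For $m=4$ only $(2,0,2,0)$ remains, so $[\Delta_k(\hat R^2)]_2\to0$.

The first of these limits gives $[\Delta_k(B)]_2\to0$ for off-diagonal contractions $B$. In the second take $\hat R^2=E\oplus E'$ as in step 1. Since $C_k$ is off-diagonal, $\Delta_k(E\oplus0)$ and $\Delta_k(0\oplus E')$ lie in different diagonal blocks. Both therefore tend to zero in $[\cdot]_2$, for all projections of rank at most $\min(n,N)$. Every projection in $M_n(\mathbb C)$ or $M_N(\mathbb C)$ is a sum of a bounded number of these, so the same holds for all block diagonal contractions. We have proved \eqref{N2prime}, which is \eqref{N2} by lemma~\ref{blocks}(d). \qed

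\section{Equivalence with explicit conditions on the noise}\label{known}

In this section we assume \eqref{power}, and (i) refers to theorem~\ref{main}. Condition \eqref{negligible} need not be assumed separately in any of the four results.

\begin{teo}\label{lf}
Let $X_n$ be a sum of independent centered matrices with $\max_k\|V_k\|\to0$. Then (i) holds if and only if \eqref{N1} holds and
\begin{equation}\label{lindeberg}
 \sum_k\phi\big(H_k^2\,\one(|H_k|>\epsilon)\big)\to0\qquad\text{for every }\epsilon>0 .
\end{equation}
\end{teo}

\begin{teo}\label{gauss}
Let the real and imaginary parts of the entries of $X_n$ be centered and jointly Gaussian. Then (i) holds if and only if \eqref{N1} holds.
\end{teo}

\begin{teo}\label{columns}
Let $X_n$ have independent centered columns $x_1,\dots,x_N$. Then (i) holds if and only if
\begin{equation}\label{forms}
 \sup_{\|A\|\le1}\frac1{nN}\sum_{j=1}^N\E\big|x_j^*Ax_j-\Tr A\big|\to0 .
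\end{equation}
\end{teo}

\begin{teo}\label{entries}
Let $X_n$ have independent centered entries $X_{ij}$ with variances $s_{ij}$. Then (i) holds if and only if, for every $\epsilon>0$,
\[
 \sum_{i,j}\E|X_{ij}|^2\one(|X_{ij}|>\epsilon\sqrt N)=o(nN)\qquad\text{and}\qquad\max_{\mathcal I,\mathcal J}\Big|\sum_{i\in\mathcal I,\,j\in\mathcal J}(s_{ij}-1)\Big|=o(nN),
\]
where $\mathcal I$ and $\mathcal J$ range over sets of rows and of columns.
\end{teo}

In the last two theorems $X_n$ is a sum of $N$ independent matrices of rank at most one, so the convergence in (i) is almost sure. For i.i.d.\ isotropic columns, \eqref{forms} is the condition of~\cite{Y}. In general the same matrix $A$ is used for all columns, and no individual column needs to be close to isotropic.

\subsection{The proofs of theorems~\ref{lf} and~\ref{gauss}}

In theorem~\ref{lf}, condition \eqref{negligible} holds and $P_k=I$ is admissible. Assume \eqref{N1} and \eqref{lindeberg}. Choose $\epsilon_n\to0$ such that $[H_k-f_{\epsilon_n}(H_k)]_2\to0$. Replacing $H_k$ by $f_{\epsilon_n}(H_k)$ changes the left side of \eqref{N2} by $o(1)$. After the replacement, the squared $\|\cdot\|_2$-norm of the sum is at most $[f_{\epsilon_n}(H_k)]_4^4\le\epsilon_n^2\phi(H^2)\to0$. So (ii) holds.

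Conversely, (i) gives \eqref{N1} and an equivalent bounded array satisfying \eqref{N2} with $P_k=I$. By lemma~\ref{blocks}(d), $[H_k']_4\to0$. By the nearest point property,
\[
 [(|H_k|-\epsilon)_+]_2\le[H_k-f_\epsilon(H_k')]_2\le[H_k-H_k']_2+\epsilon^{-1}[H_k']_4^2\to0 .
\]
Since $x^2\one(|x|>2\epsilon)\le4(|x|-\epsilon)_+^2$, this proves \eqref{lindeberg}.

In theorem~\ref{gauss}, $H$ has the law of a sum of $m$ independent copies $H_k$ of $H/\sqrt m$. Choose $m=m_n$ so large that $\|V_k\|=\|\cS(I)\|/m$ and $[H_k]_4^4=\phi(H^4)/m$ tend to zero. Then \eqref{lindeberg} holds, and theorem~\ref{lf} applies. \qed

\subsection{The proofs of theorems~\ref{columns} and~\ref{entries}}

In both theorems the summands $H_k$, which come from columns or from entries, have rank at most two. The derivation of \eqref{tail} from (i) used only \eqref{power}. So (i) implies \eqref{jumps}, and then
\[
 \max_k\phi(H_k^2)\le\frac{8b^2}d+\sum_k\phi\big((H_k^2-4b^2)_+\big)\to0 .
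\]
Thus (i) implies \eqref{negligible}. So does \eqref{forms} with $A=I$, and so does the first condition in theorem~\ref{entries}. We may therefore assume \eqref{negligible}.

Consider columns first. By the symmetry of $u$, the block diagonal part of \eqref{N1} is equivalent to
\begin{equation}\label{means}
 \sup_{\|A\|\le1}\frac1{nN}\sum_j\big|\E x_j^*Ax_j-\Tr A\big|\to0 .
\end{equation}
Both (i) and \eqref{forms} imply \eqref{means}, so we may assume it as well. Let $\Sigma_j=\E x_jx_j^*$. Then $NV_j=\Sigma_j\oplus(\Tr\Sigma_j)e_je_j^*$, where $e_j$ is the $j$th basis vector of $\mathbb C^N$. Take $\theta_n$ from theorem~\ref{projthm}, and put $E_j=\one(\Sigma_j\le\theta_nN)$. If $E_j\ne I_n$, then $\Tr\Sigma_j>\theta_nN$. Theorem~\ref{projthm} therefore says that
\begin{equation}\label{remove}
 \sum_j\E\|(I_n-E_j)x_j\|^2=o(nN).
\end{equation}
In particular the family $P_j=E_j\oplus0$ is admissible.

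The off-diagonal part of \eqref{N1} concerns the sums $\frac1{dN}\sum_j\E(e_j^*Bx_j)(e_j^*B'x_j)$, for $N\times n$ contractions $B,B'$, and their conjugates. By \eqref{remove} we may replace $x_j$ by $E_jx_j$, after which such a sum has modulus at most $\theta_n$. Hence \eqref{N1} holds. Again by \eqref{remove}, condition \eqref{N2} for the family $P_j$ is equivalent to
\[
 \sup_{\|A\|\le1}\frac1{nN}\sum_j\E\big|x_j^*Ax_j-\E x_j^*Ax_j\big|\to0 .
\]
Given \eqref{means}, this is \eqref{forms}. Theorem~\ref{columns} now follows from theorem~\ref{main}.

For independent entries,
\[
 u(A\oplus0,0\oplus A')=\frac1{dN}\sum_{i,j}(s_{ij}-1)A_{ii}A'_{jj}.
\]
So the block diagonal part of \eqref{N1} is equivalent to the second condition in theorem~\ref{entries}, and we may assume it. By theorem~\ref{projthm}, the entries with $s_{ij}>\theta_nN$ have total variance $o(nN)$. Setting them to zero gives an equivalent array with $\max_k\|V_k\|\le\theta_n$, and does not affect the first condition. For the new array the off-diagonal part of \eqref{N1} is controlled by $\frac{\theta_n}d\sum_{i,j}|B_{ji}||B'_{ji}|\le\theta_n$, so \eqref{N1} holds. Condition \eqref{lindeberg} is the first condition in theorem~\ref{entries}, and theorem~\ref{lf} finishes the proof. \qed

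\section{Using the criterion to build noise from few random variables}\label{few}

The proof in~\cite{RD} relies on the unitary invariance of a matrix of $nN$ independent Gaussian variables. Theorem~\ref{main} shows that any diverging number of scalar variables is enough. The coefficient matrices below come from the usual random construction of quantum expanders~\cite{Ha,Pi}, of which only a weak form is needed.

\begin{teo}\label{fewthm}
Let $m=m_n\to\infty$, however slowly. There are deterministic $n\times N$ matrices $Y_1,\dots,Y_m$ such that $X_n=m^{-1/2}\sum_{k=1}^m\xi_kY_k$ satisfies (i)--(iv) of theorem~\ref{main}, both when the $\xi_k$ are independent random signs and when they are independent real standard Gaussian variables.
\end{teo}

\begin{proof}
Let $Z_1,\dots,Z_m$ be independent copies of $Z$. For contractions $A,B$, the quantity $q(A,B)=\frac1m\sum_k\tau(AZ_kBZ_k)$ is a quadratic form in a standard Gaussian vector $g\in\mathbb R^{2mnN}$, and
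\[
 |q(A,B)|\le\frac1m\sum_k\tau(Z_k^2)=\frac{|g|^2}{mdN}.
\]
The symmetric matrices of its real and imaginary parts therefore have operator norm $O(1/(md^2))$ and squared Hilbert--Schmidt norm $O(1/(md^2))$. By the Hanson--Wright inequality~\cite{RV}, there is a constant $c_0>0$ with
\[
 \mathbb P\big(|q(A,B)-\tau(A\cS_Z(B))|>t\big)\le4\exp(-c_0md^2t^2),\qquad0<t\le1 .
\]
The contractions have a $\frac14$-net in operator norm with at most $9^{2d^2}$ elements. The norm of a bilinear form is at most twice its maximum on pairs from the net. A union bound shows that $\sup_{A,B}|q(A,B)-\tau(A\cS_Z(B))|=O(m^{-1/2})$ with probability tending to one. By Markov's inequality, $\sum_k\|Z_k\|^4=O(m)$ with probability at least $\frac12$.

Fix a realization with both properties, and define $Y_k$ by $\hat Y_k=\sqrt NZ_k$. Then $H_k=\xi_kZ_k/\sqrt m$ satisfies \eqref{N1}, and hence \eqref{power}. Moreover $\max_k\|V_k\|=O(m^{-1/2})$ and $[H_k]_4^4=O(1/m)$. Theorems~\ref{lf} and~\ref{main} apply.
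\end{proof}

The covariance matrix of the entries of this $H$ has rank at most $m$ and trace $(2+o(1))n$. Its norm, the parameter $v(H)^2$ of~\cite{BBvH}, therefore diverges when $m=o(n)$.

\section{Further work}

The normalization \eqref{power} is what turns weak convergence into the tail bound \eqref{tail}. A criterion with no moment assumption would have to allow for large components of the noise which have small rank, since these do not affect the limit. We have not obtained such a criterion, and we give no rate of convergence.

Theorem~\ref{main} concerns one limit law. When \eqref{N2} fails, the limit may still depend on the signal only through $\mu_\Gamma$, as it does for the rectangular free convolutions of~\cite{BG1}. It would be interesting to classify all such laws which arise from independent summands. Formula \eqref{kappa} describes the first cumulant in which they can differ from \eqref{formula}.

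\end{document}
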